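\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dW}{\boldsymbol d_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[Block-structured Lotka--Volterra equilibria]{Equilibria of block-structured Lotka--Volterra systems beyond weak interactions}
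\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clenet and Gueddari described the equilibrium of a large Lotka--Volterra system with block variance and correlation profiles by a mixture of truncated Gaussians, assuming that the variances are small. We remove this assumption for Gaussian interactions. For arbitrary positive block variances and arbitrary block correlations, every nondegenerate positive solution of their fixed-point equations describes, with high probability, an exact non-invadable equilibrium. An equilibrium described by some positive solution, degenerate or not, exists as soon as a spectral parameter $\lambda_\star$ of the profiles is below $\sqrt2$. For nonnegative correlations, the equations have no positive solution otherwise. We do not prove dynamical stability in this range, and uniqueness is false: for every odd $K\ge3$, a system of $K$ communities can have $K$ macroscopically different equilibria while $\lambda_\star$ is arbitrarily small. Finally, we prove the conjecture of Clenet and Gueddari on general profiles when the interaction matrix $\Sigma$ is such that the variances of $\Sigma+\Sigma^\top$ have row sums uniformly below one. This last result allows sparse and non-Gaussian matrices, under degree and moment conditions, with growth rates bounded above and below.
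\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}

The species of a large ecosystem fall into groups, such as guilds, habitats or trophic levels. The strength and the type of an interaction depend on the groups involved. Since the work of May \cite{May}, it has been customary to model the unknown coefficients by a random matrix. Variances then measure strength. The correlation between two reciprocal coefficients is negative for predation, and positive for competition or mutualism. One would like to know how these statistics determine the abundances in a Lotka--Volterra (LV) system.

For one community of $n$ species, with variance $s^2/n$ and correlation $\rho$, the methods of statistical physics predict a truncated Gaussian distribution of abundances as long as $s(1+\rho)<\sqrt2$ \cite{Bun,Gal}. Block versions of these predictions were derived in \cite{PBG,CMN}.

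Rigorous results have come from approximate message passing (AMP). Akjouj, Hachem, Ma\"ida and Najim \cite{AHMN} treated symmetric Gaussian matrices, and Hachem \cite{Hac} treated symmetric matrices with a sparse variance profile. Gueddari, Hachem and Najim \cite{GHN1} treated one community under the condition $2s^2(1+\rho)<1$. They observed that the limiting equations remain solvable up to the predicted threshold, where their theorem no longer applies. Using the general AMP theorem of \cite{GHN2}, Clenet and Gueddari \cite[Theorem 1]{CG} considered $K$ communities whose matrix $S$ of variances has maximal row sum $\|S\|_\infty<1/8$. They also stated a conjecture for arbitrary profiles.

In all these theorems, the hypotheses make the symmetric part of $I-\Sigma$ positive definite, where $\Sigma$ is the interaction matrix. AMP only produces an approximate equilibrium, and positivity is what places an exact one next to it. The main contribution of this article is to carry out that step without positivity, for all Gaussian block models with positive variances. This also brings out a phenomenon that positivity excludes: the fixed-point equations can have many solutions, corresponding to different equilibria of the same random system.

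Several ingredients of the proof come from earlier work. We start AMP at its stationary variance, as Bolthausen \cite{Bol} does. We fix the norm of the abundance vector in each community, as in nonnegative principal component analysis \cite{MR} and multi-species spherical spin glasses \cite{HS}. The idea that a first moment estimate can control approximate solutions is due to Huang and Sellke \cite{HS}; see also \cite{Hua} for a combination of first moments with AMP. Our map is neither smooth nor a gradient, and we implement this idea by a direct comparison of volumes. The random matrix estimates rest on \cite{BBvH} and on a Fock space computation in the spirit of \cite{Leh}.

\subsection{Model and assumptions}

The abundances follow $\dot u=u\odot(r-(I-\Sigma)u)$, where $r\in[0,\infty)^n$ is the vector of growth rates and $\odot$ is the entrywise product. By an \emph{equilibrium} we always mean a non-invadable one, that is, a vector $u$ such that
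\begin{equation}\label{eq:LCP}
u\ge0,\qquad w:=(I-\Sigma)u-r\ge0,\qquad u\odot w=0 .
\end{equation}

We take $\Sigma_{ij}=\sqrt{v_{ij}}\,X_{ij}$, where the $X_{ij}$ are centered with variance one. The diagonal entries and the pairs $(X_{ij},X_{ji})$, $i<j$, are independent, and $\E X_{ij}X_{ji}=\tau_{ij}$ for $i\ne j$. The numbers $\tau_{ii}\in[-1,1]$ are arbitrary. Put $V=(v_{ij})$ and $\cV=(\tau_{ij}\sqrt{v_{ij}v_{ji}})$. We assume throughout that, for some positive constants $c,C,\nu$:
\begin{itemize}
\item[(M)] $(\E|X_{ij}|^k)^{1/k}\le Ck^{\nu/2}$ for all $k\ge1$.
\item[(P)] There are integers $K_n\le n$ with $K_n/(\log n)^{1+\nu}\to\infty$ such that each row and each column of $V$ has at most $CK_n$ nonzero entries, $v_{ij}\le C/K_n$, and $\sum_jv_{ij}\ge c$.
\end{itemize}

Operations on vectors are entrywise, and a vector that multiplies a matrix or is added to one stands for the corresponding diagonal matrix. We write $x=x_+-x_-$ and $\|x\|_n=\|x\|/\sqrt n$. The spectral radius is denoted by $\spr$, and the quadratic Wasserstein distance by $\dW$. An event holds with high probability (w.h.p.) if its probability tends to one.

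\subsection{Outline of the article}

Section \ref{sec:main} states the result for block models (Theorem \ref{thm:main}) and the result for general profiles (Theorem \ref{thm:general}). Section \ref{sec:app} gives two applications, and Section \ref{sec:disc} discusses the limitations. Appendix \ref{app:fp} studies the fixed-point equations. Appendix \ref{app:amp} analyzes AMP and the positive definite regime. Appendix \ref{app:exact}, the core of the article, constructs exact equilibria. Appendix \ref{app:ex} proves the statements of Section \ref{sec:app}.

\section{Main result}\label{sec:main}

\subsection{Model setup}

In the \emph{block model}, $[n]$ is divided into a fixed number of communities $I_1,\dots,I_K$, of sizes $n_k$ with $n_k/n\to\alpha_k>0$. For $i\in I_k$ and $j\in I_l$,
\[
v_{ij}=s_{kl}^2/n,\qquad \tau_{ij}=\rho_{kl},\qquad\text{where } s_{kl}>0,\quad \rho_{kl}=\rho_{lk}\in[-1,1].
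\]
The vector $r$ is independent of $X$. The empirical measure of $(r_i)_{i\in I_k}$ converges for $\dW$, in probability, to the law of a variable $\bar r_k\ge0$ with $0<\E\bar r_k^2<\infty$. We identify vectors of $\R^K$ with block-constant vectors of $\R^n$. Let $S=(s_{kl}^2)$ and
\begin{gather*}
A_{kl}=\alpha_l\rho_{kl}s_{kl}s_{lk},\qquad B_{kl}=\alpha_ls_{kl}^2,\\
F_k(p)=\E(\sqrt p\,\xi+\bar r_k)_+^2,\qquad \Gamma_k(p)=\PP(\sqrt p\,\xi+\bar r_k>0),
\end{gather*}
where $\xi$ is an independent standard Gaussian variable. The fixed-point equations of \cite{CG} are
\begin{equation}\label{eq:FP}
1=\delta_k+\sum_lA_{kl}\frac{\Gamma_l(\sigma_l^2)}{\delta_l},\qquad
\sigma_k^2=\sum_lB_{kl}\frac{F_l(\sigma_l^2)}{\delta_l^2},\qquad k\in[K].
\end{equation}

It is convenient to take the mean square abundances $q\in(0,\infty)^K$ as unknowns. For any such $q$, set
\begin{equation}\label{eq:par}
p=Bq,\qquad \gamma=\Gamma(p),\qquad \delta=\sqrt{F(p)/q},\qquad b=A(\gamma/\delta),\qquad \Theta(q)=\delta+b .
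\end{equation}
The map $q\mapsto(\delta,\sqrt p)$ is a bijection from
\[
\cZ=\{q\in(0,\infty)^K:\Theta(q)=\one\}
\]
onto the set of positive solutions of \eqref{eq:FP}. We call $q\in\cZ$ \emph{nondegenerate} if the Jacobian matrix of $\Theta$ at $q$ is invertible.

Let $\mu_k(q)$ be the law of $(\sqrt{p_k}\,\xi+\bar r_k)_+/\delta_k$, and let $\mu_k^u$ be the empirical measure of $(u_i)_{i\in I_k}$. We compare an equilibrium with the prediction through
\[
\err(u,q)=\max_k\Big\{\dW\big(\mu_k^u,\mu_k(q)\big)+\Big|\frac{\#\{i\in I_k:u_i>0\}}{n_k}-\gamma_k\Big|\Big\}.
\]
If $\err(u,q)\to0$, then the empirical measure of $u$ converges to the mixture $\sum_k\alpha_k\mu_k(q)$ of \cite{CG}.

Finally, let $\lambda_\star$ be the largest $\lambda\ge0$ for which some $m\in(0,\infty)^K$ satisfies
\begin{equation}\label{eq:edge}
\frac1m+Am=\lambda\one,\qquad \spr\big(\diag(m^2)B\big)=1,
\end{equation}
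with $\lambda_\star=0$ if there is none. Equations of this form locate the boundary of the self-consistent pseudospectrum of $\Sigma$ \cite{EKR}, but we only use the definition. We also put
\[
\omega=\max_k\sum_l\alpha_l\big(s_{kl}^2+s_{lk}^2+2\rho_{kl}s_{kl}s_{lk}\big).
\]

\subsection{Main result}

\begin{theorem}\label{thm:main}
Consider the block model.
\begin{enumerate}
\item[(a)] Let the entries of $X$ be jointly Gaussian, and let $q\in\cZ$ be nondegenerate. For every $\eps>0$, w.h.p.\ there is an equilibrium $u^\star$ with $\err(u^\star,q)\le\eps$.

More generally, let $\cO$ be an open set with compact closure in $(0,\infty)^K$, such that $\cZ\cap\partial\cO=\emptyset$ and the Brouwer degree $\deg(\Theta,\cO,\one)$ is nonzero. For Gaussian $X$ and every $\eps>0$, w.h.p.\ there are an equilibrium $u^\star$ and a point $q\in\cZ\cap\cO$ with $\err(u^\star,q)\le\eps$.
\item[(b)] If $\lambda_\star<\sqrt2$, then $\cZ$ is nonempty, compact, and contained in a set $\cO$ as in {\rm(a)}. Hence, for Gaussian $X$ and every $\eps>0$, w.h.p.\ some equilibrium satisfies $\min_{q\in\cZ}\err(u^\star,q)\le\eps$.
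\item[(c)] If all $\rho_{kl}\ge0$ and $\lambda_\star\ge\sqrt2$, then \eqref{eq:FP} has no positive solution.
\item[(d)] One always has $\lambda_\star\le\sqrt\omega$. If $\omega<1$, then $\cZ$ consists of a single point $q$. In that case, for Gaussian or non-Gaussian $X$, there is w.h.p.\ exactly one equilibrium $u^\star$, and $\err(u^\star,q)\to0$ in probability.
\end{enumerate}
\end{theorem}

Part (a) puts no bound on the size of the interactions. Since $\omega\le4\max_{k,l}s_{kl}^2$, the hypothesis $\|S\|_\infty<1/8$ of \cite{CG} gives $\omega<1/2$ and falls under part (d). Part (b) applies whenever $\max_{k,l}s_{kl}^2<1/2$. This constant cannot be increased, by part (c) with $K=1$ and $\rho=1$.

\subsection{Examples}

For $K=1$, equation \eqref{eq:edge} gives $m=1/s$ and $\lambda_\star=s(1+\rho)$. Part (b) therefore covers the whole range predicted in \cite{Bun,Gal}, whereas the range of \cite{GHN1} is $\omega<1$. When all correlations vanish, $\lambda_\star=\sqrt{\spr B}$. In the third application of \cite{CG}, which has two uncorrelated communities of equal size with $s_{11}^2=s_{22}^2=1/2$, the equations are thus solvable exactly when $s_{12}s_{21}<7/2$. The parameters of \cite[Figure 1]{CG} give $\omega=0.7525$, so part (d) accounts for the agreement observed there.

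\subsection{The general case of non-structured matrices}

For a general profile and a deterministic $r$, define $F_i$ and $\Gamma_i$ with $r_i$ in place of $\bar r_k$. With the substitution $1+\zeta=1/\delta$, the system of \cite[Conjecture 2]{CG} reads
\begin{equation}\label{eq:FPn}
\delta+\cV\big(\Gamma(p)/\delta\big)=\one,\qquad p=V\big(F(p)/\delta^2\big).
\end{equation}
The conjecture is that the solution is unique and describes the equilibrium. It does not specify a bound on the profile, and Theorem \ref{thm:many} below shows that one is needed.

\begin{theorem}\label{thm:general}
Assume {\rm(M)} and {\rm(P)}. Let the $r_i$ be deterministic and lie in a fixed compact subset of $(0,\infty)$. Suppose that $\|V+V^\top+2\cV\|_\infty\le\omega$ for a constant $\omega<1$. Then, for each $n$, the system \eqref{eq:FPn} has exactly one solution with $\delta,p\in(0,\infty)^n$. W.h.p.\ there is exactly one equilibrium $u^\star$, and its empirical measure $\mu^{u^\star}$ satisfies
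\[
\dW\Big(\mu^{u^\star},\ \frac1n\sum_{i}\mathcal L\big((\sqrt{p_i}\,\xi+r_i)_+/\delta_i\big)\Big)\xrightarrow{\ \PP\ }0 .
\]
Moreover, $\frac1n\sum_i\big(1_{u_i^\star>0}-\Gamma_i(p_i)\big)\to0$ in probability.
\end{theorem}

The case of symmetric $\Sigma$ is the subject of \cite{Hac}. In Theorem \ref{thm:general} and in Theorem \ref{thm:main}(d), the symmetric part of $I-\Sigma$ is positive definite w.h.p., so the equilibrium is globally stable \cite{Tak}.

\section{Applications}\label{sec:app}

Both applications involve one small community, labelled $0$, coupled to large ones. When abundances in community $0$ increase, species of the large communities go extinct. Through the correlations, this changes the effective self-regulation $\delta_0$, and hence the abundances in community $0$ again.

\subsection{Many equilibria below the threshold}

If the large communities are correlated with community $0$ with alternating signs, and react to it at different scales, this loop can be balanced in many ways.

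\begin{theorem}\label{thm:many}
Let $K\ge3$ be odd and $\eps\in(0,1)$. There is a Gaussian block model with $K$ communities, $r=\one$, $\lambda_\star\le\eps$ and $\|B\|_\infty\le\eps$ for which \eqref{eq:FP} has at least $K$ positive solutions. For some $c>0$, this model has w.h.p.\ $K$ equilibria whose values of $\|u\|_n^2$ differ pairwise by at least $c$.
\end{theorem}

The $\alpha_k$ can be chosen rational. When $n_k=\alpha_kn$, each solution of \eqref{eq:FP} gives a solution of \eqref{eq:FPn}, and $\|V\|_\infty=\|B\|_\infty$. Consequently, no bound on $\lambda_\star$ and on the row sums of $V$ alone implies the uniqueness conjectured in \cite{CG}.

\subsection{Predator--prey coupling above the threshold}

Negative correlations can also maintain an equilibrium when $\lambda_\star>\sqrt2$. Thus the sign condition in Theorem \ref{thm:main}(c) is needed, and part (a) reaches further than part (b).

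\begin{proposition}\label{prop:beyond}
There is a block model with $K=2$, $r=\one$ and $\lambda_\star>4$ that admits a set $\cO$ as in Theorem \ref{thm:main}{\rm(a)}.
\end{proposition}

\section{Discussion}\label{sec:disc}

For Gaussian block models, Theorem \ref{thm:main} produces equilibria in dimension $n$ from the explicit map $\Theta$ in dimension $K$. This map has a direct meaning. As the proof shows, $\Theta(q)$ is a vector of self-regulation coefficients under which the communities can have mean square abundances $q$, up to errors that vanish as $n\to\infty$.

Outside the regime $\omega<1$, our results have three limitations. First, they concern existence, and we do not determine which of the equilibria attract the dynamics. Second, we do not exclude equilibria with other distributions; in particular, part (c) is a statement about the equations \eqref{eq:FP}. Third, the construction uses rotational invariance within each community. Extending it to non-Gaussian entries or to general profiles would require another argument.

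\appendix

\section{The fixed-point equations}\label{app:fp}

\subsection{Two inequalities}

Gaussian integration by parts and Jensen's inequality give
\begin{equation}\label{eq:F}
\begin{gathered}
F_k(p)=p\,\Gamma_k(p)+\E\big[\bar r_k(\sqrt p\,\xi+\bar r_k)_+\big]>p\,\Gamma_k(p)\ge p/2,\\
\E\bar r_k^2\le F_k(p)\le p+\E\bar r_k^2 .
\end{gathered}
\end{equation}
Therefore, for \emph{every} $q\in(0,\infty)^K$, the matrix $N=\diag(\gamma/\delta^2)B$ satisfies
\begin{equation}\label{eq:AT}
Nq\le\theta q,\qquad \theta=\max_k\frac{p_k\gamma_k}{F_k(p_k)}<1 .
\end{equation}
On a compact set of values of $q$ we may use a single $\theta<1$, and then $\|N^t\|\le C\theta^t$.

\begin{lemma}\label{lem:energy}
Let $\chi,y\ge0$ satisfy $\chi^2By\le y$. Then
\[
\sum_k\alpha_k\big[\chi_k(By)_k+(A\chi)_ky_k\big]\le\sqrt\omega\sum_k\alpha_ky_k .
\]
The same holds with $(B,A,\alpha)$ replaced by $(V,\cV,\one)$ if $\|V+V^\top+2\cV\|_\infty\le\omega$.
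\end{lemma}

\begin{proof}
Put $c_{kl}=\rho_{kl}s_{kl}s_{lk}$ and $H_{kl}=s_{kl}^2+s_{lk}^2+2c_{kl}\ge0$. Both are symmetric, and $(s_{kl}^2+c_{kl})^2\le s_{kl}^2H_{kl}$. The left side equals $\sum_{k,l}\alpha_k\alpha_l(s_{kl}^2+c_{kl})\chi_ky_l$. By the Cauchy--Schwarz inequality it is at most
\[
\Big(\sum_{k,l}\alpha_k\alpha_ls_{kl}^2\chi_k^2y_l\Big)^{1/2}\Big(\sum_{k,l}\alpha_k\alpha_lH_{kl}y_l\Big)^{1/2}\le\sqrt\omega\sum_k\alpha_ky_k .
\]
The proof of the second statement is identical.
\end{proof}

Let $(m,\lambda)$ solve \eqref{eq:edge}, and let $y=m^2By$ be a Perron vector. Then $\lambda y=mBy+(Am)y$, and the lemma gives $\lambda\le\sqrt\omega$. Also $m_k^2B_{kk}\le1$. For $\lambda\ge0$, both $m$ and $1/m=\lambda\one-Am$ are thus bounded. Hence the maximum defining $\lambda_\star$ is attained whenever such a solution exists, and $\lambda_\star\le\sqrt\omega$.

\subsection{Existence of a solution: proof of Theorem \ref{thm:main}(b)}

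By \eqref{eq:F}, $\delta_k^2\ge p_k/(2q_k)\ge B_{kk}/2$ for every $q$. So $|b_k|\le b_*$ for a constant $b_*$. Fix $\lambda_0>1+b_*+\|B\|_\infty^{1/2}$.

We claim that the solutions of $\Theta(q)=\lambda\one$ with $\lambda\in[1,\lambda_0]$ stay in a compact subset of $(0,\infty)^K$. They satisfy $\delta\le\lambda_0+b_*$, so \eqref{eq:F} and the positivity of $B$ give
\[
q_k=F_k(p_k)/\delta_k^2\ge c\max(1,\max_lq_l).
\]
Suppose that $\max_lq_l\to\infty$ along a sequence of solutions. Along a subsequence, $q/\max_lq_l\to\bar q>0$, $\delta\to\bar\delta>0$ and $\lambda\to\bar\lambda\ge1$. Since $p_k\to\infty$, both $\gamma_k$ and $F_k(p_k)/p_k$ tend to $1/2$. In the limit,
\[
B\bar q=2\bar\delta^2\bar q,\qquad \bar\delta+\tfrac12A(1/\bar\delta)=\bar\lambda\one .
\]
Then $m=1/(\sqrt2\,\bar\delta)$ solves \eqref{eq:edge} with parameter $\sqrt2\,\bar\lambda>\lambda_\star$. This contradiction proves the claim.

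Next consider, for $s\in[0,1]$, the equation
\[
\sqrt{F(sBq)/q}+s\,b(q)=\lambda_0\one .
\]
Its solutions satisfy $\E\bar r_k^2/(\lambda_0+b_*)^2\le q_k\le((Bq)_k+\E\bar r_k^2)/(\lambda_0-b_*)^2$. By the choice of $\lambda_0$, they also stay in a compact set. For $s=0$ the left side is $(\sqrt{\E\bar r_k^2/q_k})_k$, which has degree $(-1)^K$. By homotopy invariance, $\deg(\Theta,\cO,\one)=(-1)^K$ for every sufficiently large box $\cO$. The statement on equilibria then follows from part (a), proved in Appendix \ref{app:exact}. \qed

\subsection{Nonexistence: proof of Theorem \ref{thm:main}(c)}

Suppose that $q\in\cZ$, and put $m'=1/(\sqrt2\,\delta)$. Since $A\ge0$ and $\gamma\ge1/2$, we have $1/m'+Am'\le\sqrt2\,\one$. By \eqref{eq:AT}, $\varrho:=\spr(\diag(m'^2)B)<1$. Let $(m,\lambda)$ solve \eqref{eq:edge} with $\lambda\ge\sqrt2$. Subtracting gives $m-m'\le mm'A(m-m')$, and so
\begin{equation}\label{eq:comp}
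(m-m')_+\le\diag(mm')A\,(m-m')_+ .
\end{equation}

The matrices $(m_k^2s_{kl}^2\alpha_l)$ and $(m_k'^2s_{lk}^2\alpha_l)$ have spectral radii $1$ and $\varrho$, because the second is similar to the transpose of $\diag(m'^2)B$. Let $y$ and $y'$ be their Perron vectors. The Cauchy--Schwarz inequality gives $\diag(mm')A\sqrt{yy'}\le\sqrt\varrho\sqrt{yy'}$. Thus $\spr(\diag(mm')A)<1$, and \eqref{eq:comp} forces $m\le m'$. But then $1=\spr(\diag(m^2)B)\le\varrho$, a contradiction. \qed

\section{AMP and the positive definite regime}\label{app:amp}

By conditioning on $r$, we may assume from now on that it is deterministic.

\subsection{Two known results}

We use the following consequence of \cite[Theorem 4.8]{LvHY}. Consider a symmetric matrix with independent centered entries on and above the diagonal, bounded by $o((\log n)^{-1/2})$. If its variances have row sums at most $s^2$, then its norm is at most $2s+o_\PP(1)$. By (M), we may truncate the $X_{ij}$ at $C(\log n)^{\nu/2}$ and recenter them, which changes $\Sigma$ by $o_\PP(1)$ in norm. Apply the bound to $\Sigma+\Sigma^\top$ and to the symmetric dilations of the two triangular parts of $\Sigma$. With $\omega$ as in Theorem \ref{thm:main} or \ref{thm:general}, we get
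\begin{equation}\label{eq:norm}
\|\Sigma\|\le C\quad\text{w.h.p.},\qquad \tfrac12\|\Sigma+\Sigma^\top\|\le\sqrt\omega+o_\PP(1).
\end{equation}

The second result concerns AMP. Let $r\ge0$ be bounded, and let $\delta$ and $u^0$ be deterministic vectors with entries in a fixed compact subset of $(0,\infty)$. Define centered Gaussian sequences $(Z_i^t)_{t\ge1}$ recursively by
\begin{equation}\label{eq:DE}
U_i^0=u_i^0,\qquad U_i^t=(r_i+Z_i^t)_+/\delta_i,\qquad \E Z_i^{s+1}Z_i^{t+1}=\sum_jv_{ij}\,\E U_j^sU_j^t .
\end{equation}
Put $b_i^t=\sum_j\cV_{ij}\PP(U_j^t>0)/\delta_j$, and consider
\begin{equation}\label{eq:AMP}
x^1=r+\Sigma u^0,\qquad u^t=x_+^t/\delta,\qquad x^{t+1}=r+\Sigma u^t-b^tu^{t-1}\quad(t\ge1).
\end{equation}
Under (M) and (P), for bounded deterministic weights $\beta_i$ and every function $\varphi$ that is pseudo-Lipschitz of order two,
\begin{equation}\label{eq:SE}
\frac1n\sum_i\beta_i\big[\varphi(r_i,x_i^1,\dots,x_i^t)-\E\varphi(r_i,r_i+Z_i^1,\dots,r_i+Z_i^t)\big]\xrightarrow{\ \PP\ }0 .
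\end{equation}
This is \cite[Theorem 2.1]{GHN2}, applied to the matrix $\Sigma\diag(1/\delta)$ with parameter $r$ and initial vector $\delta u^0$. The activation is $z\mapsto z$ at time $0$ and $z\mapsto(z+r_i)_+$ afterwards.

We need a slight extension. The convergence \eqref{eq:SE} remains true if the upper bounds on $r$ and $u^0$ are replaced by the uniform integrability of $r^2$ and $(u^0)^2$, for the uniform measure on $[n]$. It also survives a change of $b^t$ by $o(1)$ in supremum norm.

To see this, truncate $r$ and $u^0$ at level $L$, and mark the resulting objects by $L$. Couple the two Gaussian families by using \eqref{eq:DE} for the cross-covariances as well. The column sums of $V$ are bounded, so by induction $\frac1n\sum_i\E(Z_i^t-Z_i^{t,L})^2\to0$ as $L\to\infty$, uniformly in $n$. For fixed $t$ the variances of the $Z_i^t$ are bounded below. Hence the bounded vectors $b^t-b^{t,L}$ also tend to zero in mean. We now show by induction that $\|x^t-x^{t,L}\|_n\to0$ in probability, as $n\to\infty$ and then $L\to\infty$. If this holds up to time $t$, then $(u^{t-1})^2$ is uniformly integrable in probability, so $\|(b^t-b^{t,L})u^{t-1}\|_n\to0$. The other terms of \eqref{eq:AMP} are controlled by \eqref{eq:norm}. We can therefore pass to the limit in \eqref{eq:SE}.

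\subsection{Stationary AMP}

For a solution of \eqref{eq:FPn}, we use the notation
\[
q=F(p)/\delta^2,\qquad \gamma=\Gamma(p),\qquad b=\cV(\gamma/\delta),\qquad N=\diag(\gamma/\delta^2)V .
\]

\begin{lemma}\label{lem:amp}
Consider one of the following settings.
\begin{enumerate}
\item[(i)] The block model, with $q$ in a compact subset of $(0,\infty)^K$ and the parameters \eqref{eq:par}.
\item[(ii)] A positive solution of \eqref{eq:FPn} for which $r$ and $\delta$ are bounded above and away from zero, $q$ is uniformly integrable, and $\sum_i(N^tq)_i\le Cn\theta^t$ with $\theta<1$.
\end{enumerate}
Run \eqref{eq:AMP} with $u^0=\sqrt q$ and with $b$ in place of $b^t$. Then \eqref{eq:SE} holds, and $Z_i^t$ has variance $p_i$, up to $o(1)$ in case {\rm(i)}. Moreover, with $\vartheta=\sqrt\theta$ and $e^t=x^t-r-(\Sigma-b)u^t$,
\begin{equation}\label{eq:res}
\|x^{t+1}-x^t\|_n+\|e^t\|_n\le C\vartheta^t+o_\PP(1)\qquad\text{for each }t\ge2 .
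\end{equation}
\end{lemma}

\begin{proof}
In case (ii), induction in \eqref{eq:DE} gives $\E(U^t)^2=q$, $\E(Z^t)^2=p$ and $b^t=b$. In case (i), the covariances converge to the solution of \eqref{eq:DE} with $(B,\bar r)$ in place of $(V,r)$. The same identities hold for this limit, and we work with it below.

Let $Z,Z'$ be centered and jointly Gaussian with equal variances, and let $f$ be Lipschitz. Then
\[
\E(f(Z)-f(Z'))^2\le\E f'(Z)^2\;\E(Z-Z')^2 .
\]
This follows from the Hermite expansion of $f$, since $1-z^j\le j(1-z)$ for $z\in[-1,1]$. Hence $y^t=\E(U^{t+1}-U^t)^2$ satisfies $y^t\le Ny^{t-1}$, and so $y^t\le4N^tq$. The vector $\E(Z^{t+1}-Z^t)^2$ equals $Vy^{t-1}$, or $By^{t-1}$ in case (i). Together with \eqref{eq:SE}, and \eqref{eq:AT} in case (i), this bounds the increments. Finally, $e^t=x^t-x^{t+1}+b(u^t-u^{t-1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(d)}\label{sec:mono}

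The inequality $\lambda_\star\le\sqrt\omega$ was proved in Appendix \ref{app:fp}. Let $\omega<1$, so that $\cZ\ne\emptyset$. By \eqref{eq:norm}, w.h.p.\ $z^\top(I-\Sigma)z\ge c\|z\|^2$ for all $z$. Then \eqref{eq:LCP} has exactly one solution for each $r\in\R^n$ \cite[Section 3.1]{CPS}. The solutions for $r$ and $r'$ satisfy $(u-u')^\top(w-w')\le0$, whence $\|u-u'\|\le\|r-r'\|/c$.

Take $q\in\cZ$ and apply Lemma \ref{lem:amp}. Since $\delta+b=\one$, we have $(I-\Sigma)u^t-(r+e^t)=x_-^t$. So $u^t$ is the equilibrium for the growth rates $r+e^t$. With $x^\star=\delta u^\star-w^\star$, it follows that
\begin{equation}\label{eq:close}
\|x^\star-x^t\|_n\le C\vartheta^t+o_\PP(1),\qquad u^\star=x^\star_+/\delta .
\end{equation}
By \eqref{eq:SE}, the empirical measure of $x^\star$ on $I_k$ converges for $\dW$ to the law of $\bar r_k+\sqrt{p_k}\,\xi$. This law has no atom at $0$, so $\err(u^\star,q)\to0$. In particular $q_k$ is the limit of $n_k^{-1}\sum_{i\in I_k}(u_i^\star)^2$, which shows that $q$ is unique. \qed

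\subsection{Proof of Theorem \ref{thm:general}}

\emph{A priori bounds.} Let $C_1=2+2\sup_n\max_i\sum_j|\cV_{ij}|$. Consider a solution of \eqref{eq:FPn} with $\delta\in[1/2,C_1]^n$, and put $\chi=\gamma/\delta\le2$. The matrix $V+V^\top+2\cV$ has nonnegative entries and dominates $4\cV$. Hence
\begin{equation}\label{eq:delta}
1/2<1-\omega/2\le\delta_i<C_1 .
\end{equation}
By \eqref{eq:F}, $q=Nq+f$ with $0<f\le r\sqrt q/\delta$. In particular $\spr N<1$.

For $g\ge0$, let $y=\sum_{s\ge0}N^sg$. Then $y=Ny+g$, so $\chi^2Vy\le y$. Multiplying by $\delta=\one-\cV\chi$ gives $y=\chi Vy+(\cV\chi)y+\delta g$. Lemma \ref{lem:energy} now yields, for the $\ell^1$ norm,
\begin{equation}\label{eq:l1}
\sum_{s\ge0}|N^sg|_1\le C_2|g|_1,\qquad C_2=\frac{C_1}{1-\sqrt\omega}.
\end{equation}
Taking $g=f$ gives $|q|_1\le C\sqrt{n|q|_1}$, and so $|q|_1\le Cn$.

Apply \eqref{eq:l1} to $g=N^tq$. The tails $a_t=\sum_{s\ge t}|N^sq|_1$ satisfy $a_t\le C_2(a_t-a_{t+1})$. Hence $|N^tq|_1\le Cn\theta^t$ with $\theta=1-1/C_2$. Finally, write $q=\sum_{s<t}N^sf+N^tq$. For fixed $t$ the first term is bounded in $\|\cdot\|_n$, and the second has mean at most $C\theta^t$. So $q$ is uniformly integrable, and we are in setting (ii) of Lemma \ref{lem:amp}.

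\emph{Existence.} For $s\in[0,1]$, consider the continuous map
\[
(\delta,q)\mapsto\big(\one-s\cV(\Gamma(sVq)/\delta),\ F(sVq)/\delta^2\big)
\]
on $[1/2,C_1]^n\times[0,C'n]^n$. Its fixed points solve \eqref{eq:FPn} for the profile $(sV,s\cV)$. The bounds above apply to them, so none lies on the boundary if $C'$ is large. For $s=0$ the only fixed point is $(\one,r^2)$, and its index is one. Hence there is a fixed point for $s=1$.

\emph{Convergence.} The argument of Section \ref{sec:mono} gives \eqref{eq:close} for this solution. Divide the range of $\delta$ into short intervals, and use their indicators as weights in \eqref{eq:SE}. This gives
\[
\frac1n\sum_i\big[\varphi(x_i^\star/\delta_i)-\E\varphi\big((r_i+\sqrt{p_i}\,\xi)/\delta_i\big)\big]\xrightarrow{\ \PP\ }0
\]
for pseudo-Lipschitz $\varphi$. We have $c\le p\le2\delta^2q$. The Gaussian mixtures in this display therefore have uniformly bounded densities and are relatively compact for $\dW$. Both assertions of convergence follow.

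\emph{Uniqueness.} Fix $n$ and any positive solution of \eqref{eq:FPn}. Replace each species by $L$ copies. Let copies of $i$ and $j$ interact through Gaussian entries with variance $v_{ij}/L$ and correlation $\tau_{ij}$. As $L\to\infty$, this model satisfies (M) and (P), with the same $\omega$. The given solution lifts to a solution of its equations. The lifted solution is in setting (ii), because its entries take finitely many values and $Nq<q$ by \eqref{eq:F}. By \eqref{eq:close} and \eqref{eq:SE}, the mean square abundance of the copies of $i$ tends to $q_i$. The enlarged model does not depend on the chosen solution. So $q$ is unique, and so are $p=Vq$ and $\delta=\sqrt{F(p)/q}$. \qed

\section{Exact equilibria: proof of Theorem \ref{thm:main}(a)}\label{app:exact}

A nondegenerate solution has a neighbourhood of degree $\pm1$, so it suffices to prove the general statement. Fix a compact box $\cQ\subset(0,\infty)^K$ containing $\cO$. Constants depend only on the model and on $\cQ$, unless stated otherwise, and $n$ is large.

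\subsection{A problem with fixed norms}

For $q\in\cQ$, let $W=\Sigma-b$. For $x\in\R^n$ with a positive entry in every block, define
\[
\hat\delta_k(x)=\Big(\frac1{n_kq_k}\sum_{i\in I_k}(x_i)_+^2\Big)^{1/2},\qquad U(x)=\frac{x_+}{\hat\delta(x)},\qquad G_q(x)=x-r-WU(x).
\]
The vector $U(x)$ has mean square $q_k$ on $I_k$. If $G_q(x)=0$, then $u=U(x)$ satisfies
\begin{equation}\label{eq:zero}
\big(\hat\delta(x)+b-\Sigma\big)u-r=x_- .
\end{equation}
So $u$ is an equilibrium as soon as $\hat\delta(x)+b=\one$. We will construct a zero of $G_q$ that depends continuously on $q$, and then adjust $q$.

Until Section \ref{sec:end}, $q$ is fixed and $G=G_q$. Until then we also multiply $X_{ii}$ by $\sqrt{1+\rho_{kk}}$ for $i\in I_k$. This changes $\Sigma$ by $o_\PP(1)$ in norm, so Lemma \ref{lem:amp} still holds. Writing $y_k$ for the restriction of a vector $y$ to $I_k$, we now have
\begin{equation}\label{eq:cov}
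\E(y^\top\Sigma z)(y'^\top\Sigma z')=\frac1n\sum_{k,l}\big[s_{kl}^2\langle y_k,y'_k\rangle\langle z_l,z'_l\rangle+\rho_{kl}s_{kl}s_{lk}\langle y_k,z'_k\rangle\langle z_l,y'_l\rangle\big].
\end{equation}
In particular, the law of $\Sigma$ is invariant under conjugation by block-diagonal orthogonal matrices. By a net argument, $\PP(\|\Sigma\|>C_0)\le e^{-n}$ for a large constant $C_0$.

The matrix $\Sigma$ is a linear function of a standard Gaussian vector $g$, with Lipschitz constant $Cn^{-1/2}$ in Frobenius norm. We use Gaussian concentration in the following form. Suppose that, on an event $\cE$ of probability $1-o(1)$, a function $f(g)$ is bounded by $C$ and $Cn^{-1/2}$-Lipschitz. It extends to the whole space with the same bounds. Hence, for each fixed $\eps>0$,
\begin{equation}\label{eq:conc}
\PP\big(\cE\cap\{|f-\E[f1_\cE]|>\eps\}\big)\le2e^{-c\eps^2n}.
\end{equation}

\subsection{The interaction matrix on a deterministic set of species}

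Put
\[
\Lambda=\sum_k\alpha_k\gamma_kb_k/\delta_k .
\]

\begin{lemma}\label{lem:rmt}
Let $\Sigma'$ be the principal submatrix of $\Sigma$ on a deterministic set having $(\alpha_k\gamma_k+o(1))n$ elements in $I_k$, and let $M=\delta+b-\Sigma'$. If $C_0$ is large enough, the event $\cE=\{\|M^{-1}\|\le C_0\}$ has probability at least $1-e^{-cn}$. Moreover,
\[
\big\|\E[M^{-1}1_\cE]-\delta^{-1}\big\|\to0,\qquad \frac1n\log|\det(\delta^{-1}M)|\xrightarrow{\ \PP\ }\frac\Lambda2 .
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $M_s=\delta+s^2b-s\Sigma'$. Write $\Sigma'=\sum_ag_aE_a$ with deterministic matrices $E_a$.

\emph{The free model.} Let $\ell_a$ be the creation operators on the full Fock space. They satisfy $\ell_a^*\ell_{a'}=1_{a=a'}$, and the $\ell_a+\ell_a^*$ form a free semicircular family for the vacuum state. Put
\[
\mathcal C=\sum_aE_a\otimes\ell_a,\qquad \mathcal A=\sum_aE_a\otimes\ell_a^*,\qquad M_s^{\rm free}=\delta+s^2b-s(\mathcal C+\mathcal A).
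\]
By \eqref{eq:cov}, $\mathcal A\delta^{-1}\mathcal C=\E[\Sigma'\delta^{-1}\Sigma']=b+o(1)$. Therefore, in norm,
\begin{equation}\label{eq:fact}
M_s^{\rm free}=(1-s\mathcal A\delta^{-1})\,\delta\,(1-s\delta^{-1}\mathcal C)+o(1).
\end{equation}

The relations between the $\ell_a$ give $\|(\delta^{-1}\mathcal A)^j\|^2=\|\Phi^j(I)\|$ and $\|(\mathcal C\delta^{-1})^j\|^2=\|\Psi^j(I)\|$, where
\[
\Phi(Y)=\delta^{-1}\E[\Sigma'Y\Sigma'^\top]\delta^{-1},\qquad \Psi(Y)=\delta^{-1}\E[\Sigma'^\top Y\Sigma']\delta^{-1}.
\]
These maps preserve the block-constant diagonal matrices. On that space they act, up to $o(1)$, by the $K\times K$ matrices $\diag(\delta^{-2})S\diag(\alpha\gamma)$ and $\diag(\delta^{-2})S^\top\diag(\alpha\gamma)$. The latter are diagonally similar to $N$ and $N^\top$. By \eqref{eq:AT}, the powers of $\mathcal A\delta^{-1}$ and $\delta^{-1}\mathcal C$ decay geometrically, uniformly in $n$. The outer factors in \eqref{eq:fact} can thus be inverted by Neumann series, and $\|(M_s^{\rm free})^{-1}\|\le C$.

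Let $\mathsf E_0$ denote the vacuum state applied to the second tensor factor. In the inverse of the product \eqref{eq:fact}, all creation operators stand to the left of all annihilation operators. Only the constant term survives $\mathsf E_0$, so $\mathsf E_0(M_s^{\rm free})^{-1}=\delta^{-1}+o(1)$.

\emph{Comparison.} Let $H=\big(\begin{smallmatrix}0&M_s\\M_s^\top&0\end{smallmatrix}\big)$, and let $H^{\rm free}$ be the self-adjoint dilation of $M_s^{\rm free}$. We have $\|\E(H-\E H)^2\|\le C$, and the covariance matrix of the entries of $H$ has norm at most $C/n$. Under these two bounds, Theorems 2.1 and 2.8 of \cite{BBvH} state the following. With probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within $C(n^{-1/4}\log^{3/4}n+tn^{-1/2})$ of that of $H^{\rm free}$. Also, for $y>0$,
\[
\big\|\E(\mathrm iy-H)^{-1}-\mathsf E_0(\mathrm iy-H^{\rm free})^{-1}\big\|\le C/(ny^5).
\]
Taking $t$ to be a small multiple of $\sqrt n$ gives $\|M_s^{-1}\|\le C_0$ with probability at least $1-e^{-cn}$. Taking $y=n^{-1/10}$ then gives the assertion on the expectation, for every $M_s$.

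\emph{The determinant.} By a finite grid in $s$ and the bound on $\|\Sigma\|$, w.h.p.\ $\|M_s^{-1}\|\le2C_0$ for all $s\in[0,1]$. On this event $\frac1n\partial_s\log|\det M_s|$ is uniformly bounded. Since $s\,\partial_sM_s=M_s-\delta+s^2b$, the previous step and \eqref{eq:conc} give, for each $s>0$,
\[
\frac1n\partial_s\log|\det M_s|=\frac1{sn}\tr\big[I-M_s^{-1}(\delta-s^2b)\big]\xrightarrow{\ \PP\ }s\Lambda .
\]
Integration over $[0,1]$ concludes the proof.
\end{proof}

\subsection{Local invertibility at a deterministic point}

Let $\Delta(x,q)$ be the maximum over $k$ of the $\dW$ distance between the empirical measure of $(r_i,x_i)_{i\in I_k}$ and the law of $(\bar r_k,\bar r_k+\sqrt{p_k}\,\xi)$. Given a sequence $\eps_n\to0$ with $\eps_n\ge1/n$, define the deterministic set
\[
\cT_n=\{x\in\R^n:\Delta(x,q)\le\sqrt{\eps_n}\}.
\]
Uniformly on $\cT_n$, the following hold: $\hat\delta(x)\to\delta$; the proportion of positive entries in $I_k$ tends to $\gamma_k$; the proportion of entries in $[-a,a]$ is at most $Ca+o(1)$; and $x^2$ is uniformly integrable. Lemma \ref{lem:rmt} allows arbitrary sequences of index sets, so its conclusions are uniform over the sets that arise below.

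Fix $x\in\cT_n$. Let $D=\diag(1_{x_i>0})$, and let $P$ be the orthogonal projection onto the span of the $K$ vectors $1_{I_k}x_+$. Put $Q=I-P$ and $\Pi=D-P$. These are orthogonal projections, they commute with block-constant diagonal matrices, and $QD=\Pi$. Define
\[
J=I-W\delta^{-1}\Pi,\qquad M=\Pi(\delta-W)\Pi\ \text{ on the range of }\Pi,\qquad Y=Q\big(W+WM^{-1}\Pi W\big)Q .
\]
When $M$ is invertible, direct multiplication shows that $J^{-1}=I+WM^{-1}\Pi$.

The map $U$ is the composition of $x\mapsto x_+$ with a blockwise normalization. At points within $\|\cdot\|_n$-distance $\eta$ of $x_+$, for small $\eta$, the derivative of the normalization is $\delta^{-1}Q+O(\eta)+o(1)$. Let $x',x''$ be within distance $\eta$ of $x$, and put $h=x'-x''$ and $e=x'_+-x''_+-Dh$. If $\|\Sigma\|\le C_0$, it follows that
\begin{equation}\label{eq:lin}
\big\|G(x')-G(x'')-Jh+WQ\delta^{-1}e\big\|\le(C\eta+o(1))\|h\| .
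\end{equation}

Given $\beta>0$, call $x$ \emph{good} if $\|M^{-1}\|\le C_0$ and
\[
\|1_\cI Y1_\cI\|\le\tfrac14\min_k\delta_k\qquad\text{for all }\cI\subset[n]\text{ with }|\cI|\le\beta n .
\]
Here $1_\cI$ is the coordinate projection. The second condition serves to control the species that appear or disappear near $x$. We call $G$ \emph{$c$-expanding} on a set if $\|G(x')-G(x'')\|\ge c\|x'-x''\|$ there.

\begin{lemma}\label{lem:good}
There are constants $\beta,c_1,c_2,\eta>0$, not depending on $(\eps_n)$, such that for large $n$ and all $x\in\cT_n$:
\begin{enumerate}
\item[(i)] The event that $x$ is good is independent of $G(x)$ and has probability at least $1-e^{-c_1n}$.
\item[(ii)] If $x$ is good and $\|\Sigma\|\le C_0$, then $G$ is $c_2$-expanding on $\{x':\|x'-x\|_n\le\eta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The event depends only on $Q\Sigma Q$. By \eqref{eq:cov}, this matrix is independent of $\Sigma U(x)$, and hence of $G(x)$.

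Split the range of $Q$ into the ranges of $\Pi$ and $I-D$, indexed by $1$ and $0$. Choose orthonormal bases of these spaces adapted to the blocks. By invariance, $Q\Sigma Q$ is then distributed as a principal submatrix of $\Sigma$. So Lemma \ref{lem:rmt} applies to $M=\delta+b-\Sigma_{11}$, and $(\Sigma_{01},\Sigma_{10},\Sigma_{00})$ is independent of $M$. The blocks of $Y$ are
\begin{align*}
Y_{11}&=\delta M^{-1}\delta-\delta,& Y_{10}&=\delta M^{-1}\Sigma_{10},\\
Y_{01}&=\Sigma_{01}M^{-1}\delta,& Y_{00}&=\Sigma_{00}-b+\Sigma_{01}M^{-1}\Sigma_{10}.
\end{align*}
Given $M$, the mean of $\Sigma_{01}M^{-1}\Sigma_{10}$ is diagonal, with entries $\sum_j\cV_{ij}(M^{-1})_{jj}$. Since $b=A(\gamma/\delta)$, Lemma \ref{lem:rmt} gives $\|\E[Y1_\cE]\|\to0$.

On $\cE$ we have $\|Y\|\le C(1+\|\Sigma\|^2)$. So the same limit holds with $\cE'=\cE\cap\{\|\Sigma\|\le C_0\}$ in place of $\cE$. For unit vectors $y$ and $z$, the resolvent identity shows that $y^\top Yz$ is $Cn^{-1/2}$-Lipschitz on $\cE'$. By \eqref{eq:conc}, the probability that $\cE'$ holds and $|y^\top Yz|>\frac18\min_k\delta_k$ is at most $2e^{-cn}$. Take a union bound over the sets $\cI$ and over $1/4$-nets of their unit spheres. There are at most $\binom n{\lfloor\beta n\rfloor}81^{\beta n}$ terms, which proves (i) for small $\beta$.

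(ii) We have $J^{-1}WQ=Y+PJ^{-1}WQ$ and $\|J^{-1}\|\le C$. By the uniform integrability of $x^2$, the norm $\|1_\cI P\|$ is small when $\beta$ is small. After decreasing $\beta$, we thus have
\[
\|1_\cI J^{-1}WQ\delta^{-1}1_\cI\|\le1/2\qquad\text{whenever }|\cI|\le\beta n .
\]
Take $x',x''$ as in \eqref{eq:lin}, and let $\cI=\{i:\max(|x_i'-x_i|,|x''_i-x_i|)\ge|x_i|\}$. The vector $e$ is supported on $\cI$, and $|e_i|\le|h_i|$. Treating the entries with $|x_i|\le\sqrt\eta$ separately, we get $|\cI|/n\le C\sqrt\eta+2\eta+o(1)\le\beta$ for small $\eta$. By \eqref{eq:lin},
\[
h=J^{-1}WQ\delta^{-1}e+f,\qquad \|f\|\le C\|G(x')-G(x'')\|+(C\eta+o(1))\|h\| .
\]
Restricting to $\cI$ gives $\|e\|\le\|1_\cI h\|\le\frac12\|e\|+\|f\|$. Hence $\|e\|\le2\|f\|$ and $\|h\|\le C\|f\|$. For small $\eta$ this proves (ii).
\end{proof}

\subsection{From deterministic points to approximate zeros}

Lemma \ref{lem:good}(i) does not apply to the output of AMP, which depends on $\Sigma$. The next lemma deals with this dependence. It works because the exponent $\Lambda/2$ of the determinant also governs the density of $G(x)$ near zero.

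\begin{lemma}\label{lem:transfer}
Let $\tilde x$ be any random vector such that $\Delta(\tilde x,q)+\|G(\tilde x)\|_n\to0$ in probability. Then w.h.p.\ $G$ is $c_2$-expanding on the $\|\cdot\|_n$-ball of radius $3\eta/4$ around $\tilde x$.
\end{lemma}

\begin{proof}
Choose $\eps=\eps_n\to0$, with $\eps_n\ge1/n$, such that w.h.p.\ $\Delta(\tilde x,q)+\|G(\tilde x)\|_n\le\eps^2$. By Lemma \ref{lem:good}(ii), it suffices to find a good point of $\cT_n$ at distance $O(\eps)$ from $\tilde x$. Let $\phi_\eps$ be the density of $\mathcal N(0,\eps^2I_n)$, and put
\[
\Xi=\int_{\cT_n}\phi_\eps(G(x))\,1_{\{x\text{ is not good}\}}\,dx .
\]

\emph{Step 1: an upper bound on $\Xi$.} Fix $x\in\cT_n$, and let $u=U(x)$ and $y=x-r+bu$. Then $G(x)=y-\Sigma u$. By \eqref{eq:cov}, $\E\phi_\eps(G(x))$ is the density at $y$ of the centered Gaussian law with covariance
\[
\Omega=\diag(\tilde p)+\diag(u)\,\cV\diag(u),\qquad \tilde p_k=\eps^2+\sum_l\frac{n_l}ns_{kl}^2q_l .
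\]
The vector $\tilde p$ tends to $p$ and does not depend on $x$. The second term of $\Omega$ has rank at most $K$, and $\Omega\succeq\eps^2I$. Hence $\det\Omega\ge(c\eps^2)^K\prod_i\tilde p_i$.

Let $z=(x-r)/\tilde p$. Uniformly on $\cT_n$,
\[
\frac1n\sum_{i\in I_k}z_iu_i\longrightarrow\frac{\alpha_k}{p_k\delta_k}\E\big[\sqrt{p_k}\,\xi\,(\bar r_k+\sqrt{p_k}\,\xi)_+\big]=\frac{\alpha_k\gamma_k}{\delta_k}.
\]
So $z^\top(bu)$ and $(zu)^\top\cV(zu)$ are both equal to $n\Lambda+o(n)$. It follows that
\[
y^\top\Omega^{-1}y\ge2z^\top y-z^\top\Omega z=\sum_i\frac{(x_i-r_i)^2}{\tilde p_i}+n\Lambda+o(n).
\]
Thus $\E\phi_\eps(G(x))$ is at most $e^{-n\Lambda/2+o(n)}$ times the density of $\mathcal N(r,\diag\tilde p)$ at $x$. By Lemma \ref{lem:good}(i) and Fubini's theorem, $\E\,\Xi\le e^{-n\Lambda/2-c_1n+o(n)}$. Markov's inequality gives
\begin{equation}\label{eq:upper}
\Xi\le e^{-n\Lambda/2-c_1n/2}\qquad\text{w.h.p.}
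\end{equation}

\emph{Step 2: a uniform bound on determinants.} We claim that there is a constant $C_3$ such that, for each fixed $\kappa\in(0,1)$, w.h.p.
\begin{equation}\label{eq:det}
\log\det(J^\top J+\kappa I)\le n(\Lambda+C_3\kappa)\qquad\text{for all }x\in\cT_n .
\end{equation}
The matrix $J$ differs from $J_D=I-W\delta^{-1}D$ by a matrix of rank at most $K$. On $\{\|\Sigma\|\le C_0\}$, interlacing shows that replacing $J$ by $J_D$ changes the left side by $O_\kappa(1)$.

Fix a matrix $D$ arising from a point of $\cT_n$. Let $M_D$ be the matrix of Lemma \ref{lem:rmt} on the support of $D$. Then $\det J_D=\det(\delta^{-1}M_D)$ and $J_D^{-1}=I+WM_D^{-1}D$. Moreover,
\[
f_D:=\log\det(J_D^\top J_D+\kappa I)\le2\log|\det J_D|+n\kappa\|J_D^{-1}\|^2 .
\]
By Lemma \ref{lem:rmt}, the median of $f_D$ is at most $n(\Lambda+C\kappa+o(1))$.

The function $s\mapsto\log(s^2+\kappa)$ is $\kappa^{-1/2}$-Lipschitz. By the Hoffman--Wielandt inequality for singular values, $f_D$ is a $C\kappa^{-1/2}$-Lipschitz function of $g$. It therefore exceeds its median by $\kappa n$ with probability at most $e^{-c\kappa^3n^2}$. A union bound over at most $2^n$ matrices $D$ proves \eqref{eq:det}.

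\emph{Step 3: a lower bound near $\tilde x$.} Fix $\kappa$ with $C_3\kappa<c_1/2$. Fix a realization for which \eqref{eq:upper}, \eqref{eq:det}, $\|\Sigma\|\le C_0$ and the bound on $\tilde x$ all hold. Let $D$ and $J$ be the matrices attached to $\tilde x$. Draw an auxiliary vector
\[
h\sim\mathcal N\big(0,\eps^2(J^\top J+\kappa I)^{-1}\big),
\]
and denote its density by $\psi$. Each $h_i$ has variance at most $\eps^2/\kappa$.

The vector $e=(\tilde x+h)_+-\tilde x_+-Dh$ satisfies $|e_i|\le|h_i|1_{|h_i|\ge|\tilde x_i|}$. Only $o(n)$ indices have $|\tilde x_i|\le\sqrt\eps$. For the others, $\E_he_i^2\le\E_hh_i^4/\eps\le3\eps^3/\kappa^2$. Hence $\E_h\|e\|_n^2=o(\eps^2)$. By Markov's inequality and \eqref{eq:lin}, there is a set $\mathcal H$ with $\int_{\mathcal H}\psi\ge1/2$ on which
\[
\|h\|_n\le2\eps/\sqrt\kappa,\qquad \|G(\tilde x+h)-Jh\|_n=o(\eps).
\]
For $h\in\mathcal H$ we have $\tilde x+h\in\cT_n$ and $\|G(\tilde x+h)\|^2\le\|Jh\|^2+o(n\eps^2)$. Consequently,
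\[
\phi_\eps(G(\tilde x+h))\ge e^{-o(n)}\det(J^\top J+\kappa I)^{-1/2}\,\psi(h).
\]
If no point of $\tilde x+\mathcal H$ were good, then \eqref{eq:det} would give $\Xi\ge e^{-n\Lambda/2-c_1n/4-o(n)}$. This contradicts \eqref{eq:upper}.
\end{proof}

\subsection{End of the proof}\label{sec:end}

Let $x^t(q)$ be the iterates of Lemma \ref{lem:amp}. For fixed $q$ and $t\ge2$, that lemma gives
\[
\Delta(x^t(q),q)=o_\PP(1),\qquad \|G_q(x^t(q))\|_n\le C\vartheta^t+o_\PP(1).
\]
If $t_n\to\infty$ slowly enough, then $\tilde x=x^{t_n}(q)$ satisfies the hypothesis of Lemma \ref{lem:transfer}. By \eqref{eq:res}, we can also arrange that $\|\tilde x-x^t(q)\|_n\le C\vartheta^t+o_\PP(1)$ for each fixed $t$. Fix $t$ with $C\vartheta^t<\eta/4$. Then, for each $q$, w.h.p.\ $G_q$ is $c_2$-expanding on the ball of radius $\eta/2$ around $x^t(q)$.

We now make this uniform in $q$. The parameters \eqref{eq:par} are Lipschitz on $\cQ$. On $\{\|\Sigma\|\le C_0\}$, the map $q\mapsto x^t(q)$ is therefore Lipschitz for $\|\cdot\|_n$, with a constant depending on $t$ but not on $n$. On the ball above, $G_{q'}-G_q$ has $\|\cdot\|_n$-norm and Lipschitz constant at most $C|q'-q|$. Likewise, restoring the original diagonal of $\Sigma$ changes $G_q$ by $o_\PP(1)$ in both senses. Take a sufficiently fine finite net of $\cQ$. For the original matrix, w.h.p.\ and simultaneously for all $q\in\cQ$, we obtain:
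\begin{itemize}
\item $G_q$ is $(c_2/2)$-expanding on the closed ball of radius $\eta/4$ around $x^t(q)$;
\item $\Delta(x^t(q),q)+\|G_q(x^t(q))\|_n\le C\vartheta^t$, where $C$ does not depend on $t$.
\end{itemize}

By invariance of domain, the image of this ball contains the open ball of radius $c_2\eta/8$ around $G_q(x^t(q))$. If $t$ is large, $G_q$ thus has exactly one zero $x(q)$ in the ball, and $\|x(q)-x^t(q)\|_n\le C\vartheta^t$. This zero is continuous in $q$, since $\|x(q')-x(q)\|\le(2/c_2)\|G_{q'}(x(q))\|$ for $q'$ near $q$.

The map $\widehat\Theta(q)=\hat\delta(x(q))+b(q)$ is therefore continuous. As $\Delta(x(q),q)\le C\vartheta^t$, we have $\sup_\cQ|\widehat\Theta-\Theta|\le C\vartheta^t$. For large $t$ this is less than $\min_{\partial\cO}|\Theta-\one|$, and so
\[
\deg(\widehat\Theta,\cO,\one)=\deg(\Theta,\cO,\one)\neq0 .
\]
Hence $\widehat\Theta(\hat q)=\one$ for some $\hat q\in\cO$. By \eqref{eq:zero}, $u^\star=U(x(\hat q))$ is an exact equilibrium.

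Finally, $|\Theta(\hat q)-\one|+\Delta(x(\hat q),\hat q)\le C\vartheta^t$. By compactness, $\hat q$ is arbitrarily close to $\cZ\cap\cO$ when $t$ is large. The laws of $\bar r_k+\sqrt{p_k}\,\xi$ depend continuously on $q$ and have uniformly bounded densities. So $\min_{q\in\cZ\cap\cO}\err(u^\star,q)$ is below any prescribed positive number once $t$ is large enough. \qed

\section{Proofs for Section \ref{sec:app}}\label{app:ex}

Here $r=\one$, so $F$ and $\Gamma$ do not depend on the community. The function $F$ is strictly increasing, with $1\le F(p)\le1+p$. The function $\Gamma$ decreases from $1$ to $1/2$.

\subsection{Proof of Theorem \ref{thm:many}}

Label the communities $0,\dots,K-1$. We choose a large $L>\eps^{-2}$, and then a small rational $a>0$. Let $\alpha$ be proportional to $(a,1,\dots,1)$. We specify the variances through $B$. For $l,l'\ge1$, set
\begin{equation}\label{eq:ex}
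B_{00}=1/L,\qquad B_{l0}=L^{-2l},\qquad B_{0l}=16aL^{2l},\qquad B_{ll'}=a,\qquad \rho_{0l}=(-1)^l .
\end{equation}
All other correlations are zero. The nonzero entries of $A$ are then $A_{0l}=4(-1)^l$ and $A_{l0}=4a(-1)^l$. Also $\|B\|_\infty\le1/L+O(a)\le\eps$.

\emph{The value of $\lambda_\star$.} Suppose that \eqref{eq:edge} holds with $\lambda\ge\eps$. Then $m_0^2\le L$, so $1/m_l=\lambda+O(a)$ for $l\ge1$. Since $K-1$ is even, also $1/m_0=\lambda-4\sum_{l\ge1}(-1)^lm_l=\lambda+O(a)$. Hence
\[
1=\spr(\diag(m^2)B)\le(\eps-O(a))^{-2}\,(1/L+O(a)),
\]
which is false for small $a$. So $\lambda_\star\le\eps$.

\emph{The solutions.} As $a\to0$, $\Theta$ converges locally uniformly to the map $\Theta^0$ given by
\[
\Theta^0_l=\sqrt{F(L^{-2l}q_0)/q_l}\quad(l\ge1),\qquad
\Theta^0_0=\sqrt{F(q_0/L)/q_0}+4\sum_{l\ge1}(-1)^l\frac{\Gamma(L^{-2l}q_0)}{\Theta_l^0}.
\]
The equation $\Theta^0=\one$ amounts to $q_l=F(L^{-2l}q_0)$ for $l\ge1$ and $f(q_0)=0$, where
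\[
f(z)=\sqrt{F(z/L)/z}+4\sum_{l\ge1}(-1)^l\Gamma(L^{-2l}z)-1 .
\]
Let $z_j=L^{2j+1}$ for $0\le j\le K-1$. As $L\to\infty$, the first term of $f(z_j)$ tends to $0$. The value $\Gamma(L^{-2l}z_j)$ tends to $1/2$ if $l\le j$, and to $1$ otherwise. Hence $f(z_j)\to(-1)^{j+1}$. Fix $L$ so that $f(z_j)$ has this sign for every $j$. Since $f(0+)=+\infty$, we can also fix $z_{-1}\in(0,z_0)$ with $f(z_{-1})>0$.

For $0\le j\le K-1$, let
\[
\cO_j=\{q:\ z_{j-1}<q_0<z_j,\ \ 1/2<\Theta^0_l(q)<2\text{ for all }l\ge1\}.
\]
Use $(q_0,\Theta_1^0,\dots,\Theta^0_{K-1})$ as coordinates. Deform the denominators in the sum defining $\Theta_0^0$ to $1$; this creates no solution on the boundary. The sign change of $f$ then gives $\deg(\Theta^0,\cO_j,\one)=\pm1$. For small $a$ the same holds for $\Theta$, and Theorem \ref{thm:main}(a) applies to each of the $K$ disjoint sets $\cO_j$.

As $a\to0$, the points of $\cZ\cap\cO_j$ approach the solutions of $\Theta^0=\one$ in $\cO_j$. At those solutions, the limit of $\sum_k\alpha_kq_k$ is $(K-1)^{-1}\sum_{l\ge1}F(L^{-2l}q_0)$, which is strictly increasing in $q_0$. For small $a$, the values of $\sum_k\alpha_kq_k$ on the sets $\cZ\cap\cO_j$ thus form $K$ disjoint compact sets. These values approximate $\|u^\star\|_n^2$ for the corresponding equilibria. \qed

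\subsection{Proof of Proposition \ref{prop:beyond}}

Use \eqref{eq:ex} with $K=2$, but take $B_{00}=32$. The function $f$ becomes
\[
f(z)=\sqrt{F(32z)/z}-4\Gamma(z/L^2)-1 .
\]
We have $f(0+)=+\infty$, and $f(L)\to4-4-1<0$ as $L\to\infty$. As above, this gives a set $\cO$ of degree $\pm1$ for large $L$ and small $a$.

At $a=0$, the equations \eqref{eq:edge} read $32m_0^2=1$, $m_1=1/\lambda$ and $\lambda+4/\lambda=\sqrt{32}$. The last one has the simple root $\lambda=2+2\sqrt2$. The leading eigenvalue of $\diag(m^2)B$ is simple there, so it depends smoothly on $(m,a)$. By the implicit function theorem, the solution persists for small $a>0$. Hence $\lambda_\star>4$. \qed

\end{document}
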